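# Random Juries and Sharp Reliability Bounds for Hierarchical Voting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent voters of equal competence above 1/2, a hierarchical vote is known to be less reliable than a direct vote of the same electorate. We determine how much less reliable it can be. We allow any tree of unweighted majority votes in disjoint groups, with ties broken by fair coins. We first prove that its reliability is exactly that of a direct vote with a random number of voters, whose distribution does not depend on competence. Consequently, a hierarchy in which it takes $m$ voters to win is at least as reliable as a direct vote of $2m-1$ voters. For no hierarchy can $2m-1$ be replaced by a larger odd number. When all groups are odd, the number $m$ and the Banzhaf number decide whether a given direct vote is always better, always worse, or overtakes the hierarchy exactly once. Second, for independent voters with unequal competences of at least 1/2, we bound the error in terms of a single winning coalition. Constructions show that the random-jury description is complete up to approximation, and that the lower bound fails for weighted votes.

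## Introduction

Condorcet's jury theorem concerns $N$ independent voters, each of whom chooses the correct one of two alternatives with probability $\epsilon>1/2$. Their majority is correct with a probability that tends to one as $N$ grows. Many institutions do not count all votes at once. They take majorities in groups, then majorities of the group decisions, and so on. This cannot improve accuracy, because direct majority is the optimal rule for such voters [1, 2].

The loss was studied for two tiers by Boland [3] and by Boland, Proschan and Tong [4]. Berg [5] compared systems through the Banzhaf number, which is the slope of the reliability function at $\epsilon=1/2$. Böttcher and Kernell [6] treated regular trees with any number of tiers. They compared slopes, and they showed that the smallest winning coalition is minimized when all tiers have the same group size. They offered the size of this coalition as an explanation for the loss of accuracy, but gave no inequality linking the two. For heterogeneous voters they derived exact formulas, after observing that Hoeffding's bound [7] can be far from the true value.

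The same trees appear in other fields. Bartholdi et al. [8] study their winning coalitions. Ahlberg and Steif [9] analyze the scaling limit of the reliability function of a deep regular tree. In statistics, the trees compute medians of medians [10]. For odd groups, the union bound familiar from concatenated codes gives an error of at most $\frac14[4(1-\epsilon)]^m$, where $m$ is the size of the smallest winning coalition. That bound does not decay with $m$ when $\epsilon\le 3/4$.

In this paper, we find the best possible comparison between a hierarchy and direct votes of other sizes. First, for homogeneous voters, we represent every hierarchy as a jury of random size. The closest idea we know is Samaniego's signature [11], which writes a monotone system of $N$ components as a mixture of $j$-out-of-$N$ rules. There the size is fixed and the quota is random. Here the rule is always simple majority and the size is random, which is impossible for general monotone systems.

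Next, we deduce the lower bound and show that it is sharp for every hierarchy. For odd groups, we prove that an indirect system crosses any direct vote at most once on $(1/2,1)$. This is an analogue of the theorem of Moore and Shannon [12], who compared a network with a single component. We then allow competence and turnout to vary, and finish with constructions that mark the limits of these results. To our knowledge, the representation and the bounds are new, even for two tiers.

## A general model of hierarchical voting

A *hierarchy* $T$ is a finite rooted tree whose $N$ leaves are the voters. Every other node is a *group* with at least two children, and it adopts the majority decision of its children. Ties are broken by independent fair coins. The outcome is the decision of the root. We use three special cases:

- $T$ is *tie-free* if every group has an odd number of children.
- $T$ is *proper* if it is tie-free and some child of the root is a group.
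- $T$ is *regular* with $n$ tiers if all leaves have depth $n$ and all groups in tier $i$ have the same odd size $k_i$. This is the setting of [6].

*Winning coalitions* are defined recursively. A leaf is its own winning coalition. A winning coalition of a group with $k$ children is obtained by choosing $\lceil k/2\rceil$ children and uniting one winning coalition of each. Such a coalition, voting together, determines the outcome provided that all ties fall its way. Let $m$ be the least size of a winning coalition of the root.

For now, the voters are independent and each is correct with probability $\epsilon$. The *reliability* $p_T(\epsilon)$ is the probability of a correct outcome. For a direct vote of an odd number $K$ of voters we write $p_{\rm d}(\epsilon;K)$. The Banzhaf numbers are

$$B_T=p_T'(1/2),\qquad B_{\rm d}(K)=\partial_\epsilon p_{\rm d}(1/2;K)=\frac{K}{2^{K-1}}\binom{K-1}{(K-1)/2}.$$

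As an example, take three groups of three voters. Expanding both sides gives

$$p_T(\epsilon)=\tfrac{27}{35}\,p_{\rm d}(\epsilon;7)+\tfrac{8}{35}\,p_{\rm d}(\epsilon;9).$$

Some linear combination of direct votes must exist by symmetry between the two alternatives. What matters is that the coefficients are nonnegative, and this holds in general.

**Theorem 1.** *For every hierarchy $T$ there is a positive integer random variable $J$, with a law that depends only on $T$, such that*

$$p_T(\epsilon)=\mathbb E\,p_{\rm d}(\epsilon;2J-1)\qquad\text{for all }\epsilon\in[0,1].\tag{1}$$

*The least value of $J$ is $m$, and $2J-1\le N$. If $T$ is proper, then $J$ is not constant.*

The proof is in Appendix A. Since Eq. (1) is an identity of polynomials, it also describes elections with a fixed popular vote.

**Corollary.** *Fix $N$ ballots with a strict majority for one alternative, and assign them to the leaves of $T$ uniformly at random. The outcome has the same law as the majority of $2J-1$ ballots sampled without replacement. It contradicts the popular vote at most as often as a random sample of $2m-1$ ballots does.*

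## Influence of coalition size and Banzhaf number

For $\epsilon\in(1/2,1)$, define the *equivalent jury size* $K_T(\epsilon)$ as the largest odd $K$ with $p_{\rm d}(\epsilon;K)\le p_T(\epsilon)$. A *bottom group* is a group whose children are all voters.

**Theorem 2.** *Let $T$ be a hierarchy and let $\epsilon\in(1/2,1)$.*

*(i) We have $p_T(\epsilon)\ge p_{\rm d}(\epsilon;2m-1)$, that is, $K_T(\epsilon)\ge 2m-1$.*

*(ii) For all $\epsilon$ sufficiently close to 1, $K_T(\epsilon)=2m-1$.*

*(iii) If $T$ is tie-free and every voter belongs to a bottom group of size at least $k$, then*

$$K_T(\epsilon)\le 2m(1+\eta)-1,\qquad \eta=\frac{\log(8k+8)}{(k+1)\,\lvert\log[4\epsilon(1-\epsilon)]\rvert}.$$

Point (ii) shows that the lower bound cannot be improved for any hierarchy. Point (iii) shows that it is also asymptotically exact at each fixed competence when bottom groups are large. In that regime, the rest of the tree affects the equivalent jury size, to leading order, only through $m$.

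The next theorem gives the full comparison with direct votes.

**Theorem 3.** *Let $T$ be a proper hierarchy and let $K$ be odd.*

*(i) If $K\le 2m-1$, then $p_T(\epsilon)>p_{\rm d}(\epsilon;K)$ for all $\epsilon\in(1/2,1)$.*

*(ii) If $B_{\rm d}(K)\ge B_T$, then $p_T(\epsilon)<p_{\rm d}(\epsilon;K)$ for all $\epsilon\in(1/2,1)$.*

*(iii) Otherwise the two functions agree at exactly one point of $(1/2,1)$. The hierarchy is more reliable below that point, and the direct vote is more reliable above it.*

*In particular, $K_T(\epsilon)$ is nonincreasing in $\epsilon$.*

Both theorems are proved in Appendix B. Theorem 3(ii) justifies the slope method of [5, 6] when the steeper system is a direct vote. Theorem 3(iii) says exactly when the method fails in the other direction.

Consider the example of nine groups of nine voters from [6]. Here $m=25$ and $B_T\approx6.056$, while $B_{\rm d}(57)\approx6.050$ and $B_{\rm d}(59)\approx6.155$. Theorem 1 of [6] says that a direct vote of 81 voters always does better. In fact 59 voters always do better, and 49 always do worse. Each of the sizes 51, 53, 55 and 57 overtakes the hierarchy exactly once.

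For a regular hierarchy, $m=\prod_i(k_i+1)/2$. By convexity of $\log(1+e^t)$, this is at least $[(N^{1/n}+1)/2]^n$, which is Theorem 3 of [6]. Theorem 2 converts that count of voters into a guarantee at every competence above $1/2$:

$$K_T(\epsilon)\ \ge\ 2^{1-n}\big(N^{1/n}+1\big)^n-1\ \ge\ \frac{N}{2^{n-1}}.\tag{2}$$

Thus a regular two-tier system is always worth at least half of its electorate.

Now fix $n$ and let all $k_i$ tend to infinity. By Theorem 2(iii), $K_T(\epsilon)/N\to2^{1-n}$ for each fixed $\epsilon\in(1/2,1)$, so the constant in Eq. (2) is optimal. Moreover, $B_T=\prod_iB_{\rm d}(k_i)$ and $B_{\rm d}(K)\sim\sqrt{2K/\pi}$. By Theorem 3, the smallest direct vote that beats the hierarchy throughout $(1/2,1)$ therefore has size asymptotic to $(2/\pi)^{n-1}N$. The factor $2/\pi$ is the familiar asymptotic efficiency of the median.

## Influence of competence and abstention

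We now give each voter $v$ a separate competence $\epsilon_v$. If a vote is coded as $\pm1$, its variance is $4\epsilon_v(1-\epsilon_v)$. The variance of the outcome is controlled by one winning coalition, with no factor for the number of coalitions or tiers.

**Theorem 4.** *In any hierarchy with independent voters of competences $\epsilon_v\in[1/2,1]$, the reliability satisfies $p_T\ge1/2$ and*

$$4p_T(1-p_T)\ \le\ Z_T:=\max_{C}\prod_{v\in C}4\epsilon_v(1-\epsilon_v),\tag{3}$$

*where $C$ runs over the winning coalitions. In particular, $1-p_T\le Z_T/2$.*

The proof is in Appendix C. Equality holds in Eq. (3), for instance, for three voters with competences $1/2,\epsilon,\epsilon$.

In a tie-free hierarchy we also have $1-p_T\ge\max_C\prod_{v\in C}(1-\epsilon_v)$. This gives a jury theorem with a necessary and sufficient condition. For a sequence of tie-free hierarchies with all competences in a fixed compact subinterval of $(1/2,1)$, reliability tends to one if and only if $m\to\infty$.

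Theorem 4 also applies to the abstention model of [6]. That model has an odd number $l$ of groups. Group $j$ has an odd turnout $\tilde k_j\le k$ and a competence $\epsilon_j$, which we take to lie in $[1/2,1)$. Let $H$ be the sum of the $(l+1)/2$ smallest of the numbers

$$\frac{\tilde k_j+1}{2}\,\log\frac1{4\epsilon_j(1-\epsilon_j)}.$$

We show in Appendix C that

$$H+\log 2\ \le\ -\log(1-p_T)\ \le\ H+\frac{l+1}{4}\log(8k+8).\tag{4}$$

The bound thus gives the error exponent up to a logarithmic term per group. To this accuracy, only the weakest majority of the groups matters, and higher turnout in the other groups has no effect.

## Limits of the comparison

One may ask whether reliability functions of hierarchies obey further restrictions, or whether Theorem 3 extends to comparisons between two hierarchies. The following constructions, given in Appendix D, address both questions.

**Theorem 5.** *Assume independent voters of equal competence.*

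*(i) Every finite mixture of direct votes with dyadic rational weights is the reliability function of a hierarchy. Hence the reliability functions of hierarchies and the mixtures of direct votes have the same uniform closure.*

*(ii) A distribution function is a weak limit of $t\mapsto p_{T_i}(1/2+\delta_it)$, for some hierarchies $T_i$ and positive numbers $\delta_i\to0$, if and only if it is the law of $RG$, where $G$ is standard normal and $R\ge0$ is independent of $G$. Every such limit is obtained with tie-free hierarchies.*

*(iii) For every $r$ there are two tie-free two-tier hierarchies, with the same $N$, the same $m$ and the same number of groups, whose reliability functions cross at least $r$ times in $(1/2,1)$.*

For general monotone Boolean functions, every distribution arises as such a limit [9, Theorem 3]. Point (ii) shows that hierarchies produce exactly the Gaussian scale mixtures. In particular, the limit laws of iterated majority in [9, Theorem 1] are of this form.

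The assumption of equal weights cannot be dropped. Take $m\ge2$, a chair of weight $M-2m+3$, and $M\ge2m-2$ other voters of weight one. The smallest winning coalition has $m$ members. The chair is overruled only when at most $m-2$ others agree with her. For fixed $\epsilon\in(1/2,1)$, the reliability therefore tends to $\epsilon$ as $M\to\infty$, which is less than $p_{\rm d}(\epsilon;2m-1)$.

## Discussion and conclusion

For independent voters of equal competence, a hierarchy of majority votes has the reliability of a lottery over direct votes. The smallest jury in the lottery is fixed by the number of voters needed to win. This turns the explanation proposed by Böttcher and Kernell into a sharp inequality, for trees of any shape.

For a proper hierarchy, the equivalent jury size is governed by the Banzhaf number near $\epsilon=1/2$ and decreases to $2m-1$ as competence grows. The slope at $1/2$ therefore shows a hierarchy at its best.

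Two cases remain outside our analysis. One is a system in which a tied group abstains at the next tier instead of tossing a coin. The other is an electorate with competences on both sides of $1/2$, as in the example of [6] where a hierarchy outperforms the direct vote.

## Appendix A: Hierarchies as random juries

Code a correct decision as $+1$ and an incorrect one as $-1$. The mean $2p-1$ of a decision with reliability $p$ is its *bias*. Put

$$x=2\epsilon-1,\qquad z=1-x^2=4\epsilon(1-\epsilon),\qquad c_j=4^{-j}\binom{2j}{j}.$$

Let $y_T(x)$ be the bias of $T$, and let $y_a(x)$ be the bias of a direct vote of $2a-1$ voters. In the appendices, primes denote derivatives with respect to $x$.

We recall two standard formulas. Adding two voters to a jury of $2j-1$ can change the outcome only if the margin was one. The gain in reliability is

$$\binom{2j-1}{j}\left[\epsilon^{j+1}(1-\epsilon)^j-\epsilon^j(1-\epsilon)^{j+1}\right]=\tfrac12c_jxz^j.$$

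Since $(2j+1)c_j=2(j+1)c_{j+1}$, we also have $(c_jxz^j)'=2(j+1)c_{j+1}z^j-2jc_jz^{j-1}$. Summing over $j$ gives

$$y_a=x\sum_{j=0}^{a-1}c_jz^j,\qquad y_a'=2ac_az^{a-1}.\tag{A1}$$

The first lemma reduces ties in a large group to ties in pairs. Its proof is the usual polarization argument.

**Lemma 1.** *The probability that $2r$ independent $\pm1$ variables with means $u_1,\dots,u_{2r}$ sum to zero is*

$$c_r\ \mathbb E_\mu\prod_{\{i,j\}\in\mu}(1-u_iu_j),$$

*where $\mu$ is a uniformly random perfect matching of $\{1,\dots,2r\}$.*

*Proof.* Both expressions are symmetric and are affine in each $u_i$. Such a polynomial has the form $\sum_s\lambda_sC_s(u_1,\dots,u_{2r})$, where $C_s$ is the $s$th elementary symmetric polynomial. When all $u_i=u$ it becomes $\sum_s\lambda_s\binom{2r}{s}u^s$, which determines every $\lambda_s$. In that case both expressions equal $c_r(1-u^2)^r$. ∎

**Lemma 2.** *For all positive integers $a,b$,*

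$$1-y_ay_b=ac_a\sum_{j=0}^{b-1}\frac{c_jz^{a+j}}{a+j}+bc_b\sum_{j=0}^{a-1}\frac{c_jz^{b+j}}{b+j}.$$

*Proof.* Both sides vanish at $x=1$. By $z'=-2x$ and Eq. (A1), the two terms on the right have derivatives $-y_a'y_b$ and $-y_ay_b'$. ∎

*Proof of Theorem 1.* Let $\mathcal P$ be the set of polynomials in $z$ with nonnegative coefficients. It is closed under sums and products. Let $\mathcal M$ be the set of finite convex combinations of the $y_a$. For a polynomial $f(x)$,

$$f\in\mathcal M\iff f(0)=0,\quad f(1)=1,\quad f'\in\mathcal P.\tag{A2}$$

The forward implication follows from Eq. (A1). Conversely, if $f'\in\mathcal P$, then $f'=\sum_aw_ay_a'$ with $w_a\ge0$. The two boundary values give $f=\sum_aw_ay_a$ and $\sum_aw_a=1$.

Averaging Lemma 2 over $a$ and $b$ shows that

$$f,g\in\mathcal M\ \Longrightarrow\ 1-fg\in\mathcal P.\tag{A3}$$

We prove $y_T\in\mathcal M$ by induction on the tree. A leaf has bias $y_1$. Suppose that the root has $2r+1$ children with biases $f_1,\dots,f_{2r+1}\in\mathcal M$. Their decisions are independent. The bias of their majority is affine in each $f_i$, and the coefficient of $f_i$ is the probability that the other children tie. The chain rule and Lemma 1 give

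$$y_T'=c_r\sum_{i=1}^{2r+1}f_i'\ \mathbb E_{\mu_i}\prod_{\{j,h\}\in\mu_i}(1-f_jf_h),\tag{A4}$$

where $\mu_i$ is a uniform perfect matching of the children other than $i$. By Eqs. (A2) and (A3), every factor lies in $\mathcal P$. Also $y_T(0)=0$ and $y_T(1)=1$. Hence $y_T\in\mathcal M$.

If the root has an even number of children, delete one uniformly at random. This preserves a strict majority and resolves a tie fairly. So $y_T$ is an average of biases of odd majorities, and it again lies in $\mathcal M$. Writing $y_T=\sum_aw_ay_a$ and $\Pr(J=a)=w_a$ proves Eq. (1).

It remains to locate the support of $J$. An incorrect outcome requires some winning coalition to be entirely incorrect. Conversely, the outcome is incorrect if a smallest winning coalition is entirely incorrect and all coins fall its way. Thus $1-p_T(\epsilon)$ has exact order $(1-\epsilon)^m$ as $\epsilon\to1$. The error of $2a-1$ direct voters has exact order $(1-\epsilon)^a$. Since the $w_a$ are nonnegative, the least value of $J$ is $m$.

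The degree of $y_a$ is $2a-1$, so the largest value of $2J-1$ is $\deg y_T\le N$. For tie-free $T$ this degree equals $N$. Indeed, by induction every product in Eq. (A4) has degree $N-1$ in $x$, and the leading terms of members of $\mathcal P$ cannot cancel.

Finally, $2m\le N+1$ for tie-free $T$, again by induction. Let the $2r+1$ subtrees at the root have $N_i$ voters, and omit any $r$ of them. Then

$$2m\le\sum_{i\text{ kept}}(N_i+1)=N+r+1-\sum_{i\text{ omitted}}N_i\le N+1.$$

If $T$ is proper, we can omit a subtree with $N_i>1$, and the last inequality is strict. Then $J$ takes the two different values $m$ and $(N+1)/2$. ∎

*Proof of the Corollary.* Condition both sides of Eq. (1) on the number $A$ of correct ballots among $N$, with the jury sampled from those ballots. The polynomials $\epsilon^A(1-\epsilon)^{N-A}$, $0\le A\le N$, are linearly independent. So the conditional probabilities agree for each $A$.

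Now let $A>N/2$, and write $(A)_j$ for a falling factorial. Enlarging the sample from $2j-1$ to $2j+1\le N$ ballots raises the probability of agreement with the popular vote by

$$\binom{2j-1}{j}\frac{(A)_j\,(N-A)_j\,(2A-N)}{(N)_{2j+1}}\ge0.$$

The claim follows from $J\ge m$. ∎

## Appendix B: Comparison with direct votes

Throughout this appendix, $0<x<1$.

*Proof of Theorem 2.* By Eq. (A1), $y_a(x)$ increases with $a$. Point (i) follows from Eq. (1) and $J\ge m$. As $\epsilon\to1$, the error of $T$ has order $(1-\epsilon)^m$, while that of $2m+1$ direct voters has order $(1-\epsilon)^{m+1}$. This proves (ii).

For (iii), let $e_a=1-p_{\rm d}(\epsilon;2a-1)$. Since $\sum_{j\ge0}c_jz^j=1/x$, Eq. (A1) gives

$$e_a=\frac x2\sum_{i\ge0}c_{a+i}z^{a+i}.$$

The ratios $c_{j+1}/c_j$ increase with $j$ and are less than one, so $c_ac_i\le c_{a+i}\le c_i$. The sequence $ac_a^2$ increases from $1/4$, so $c_a\ge1/(2\sqrt a)$. Therefore

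$$\frac{z^a}{4\sqrt a}\le e_a\le\frac{z^a}2.\tag{B1}$$

The function $\log(16a)/(2a)$ decreases for $a\ge1$. Hence $e_a\ge z^{a(1+\eta)}$ whenever $2a-1\ge k$.

A smallest winning coalition consists of $a_g$ voters from each of certain bottom groups $g$, where $g$ has size $2a_g-1$ and $\sum_ga_g=m$. If all these groups err, so does $T$. Thus

$$1-p_T\ge\prod_ge_{a_g}\ge z^{m(1+\eta)}.$$

If $K_T(\epsilon)=2a-1$, then $z^a\ge e_a\ge1-p_T$. So $a\le m(1+\eta)$. ∎

*Proof of Theorem 3.* Write $K=2a-1$. Equations (1) and (A1) give the finite sum

$$y_T-y_a=x\sum_{j\ge0}\gamma_jz^j,\qquad \gamma_j=c_j\left[\Pr(J>j)-\mathbf 1_{\{j<a\}}\right].$$

We have $\gamma_j\le0$ for $j<a$ and $\gamma_j\ge0$ for $j\ge a$. Not all $\gamma_j$ vanish, because $J$ is not constant. Consequently

$$D(z)=\sum_j\gamma_jz^{\,j-a+1/2}$$

is strictly increasing on $(0,1]$, as is each of its nonzero terms. For $z<1$ it has the sign of $y_T-y_a$. At the endpoint,

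$$D(1)=y_T'(0)-y_a'(0)=B_T-B_{\rm d}(K).$$

If $a\le m$, then all $\gamma_j\ge0$, which gives (i). If $D(1)\le0$, then $D<0$ on $(0,1)$, which gives (ii). Otherwise $D(1)>0$ and $a>m$. Then $\gamma_m<0$, so $D(z)\to-\infty$ as $z\to0$, and $D$ has exactly one zero in $(0,1)$. Since $z$ decreases with $\epsilon$, this gives (iii).

In each case, the set of $\epsilon$ with $p_{\rm d}(\epsilon;K)\le p_T(\epsilon)$ is an initial segment of $(1/2,1)$. Hence $K_T$ is nonincreasing. ∎

## Appendix C: Heterogeneous voters

We build a group outward from its median member, adding one weaker and one stronger member at each step.

**Lemma 3.** *Let $1/2<\epsilon\le\theta<1$. Suppose that $2a-1$ independent voters have competences in $[\epsilon,\theta]$, and that their majority errs with probability $E$. Add two independent voters of competences $\epsilon$ and $\theta$, and let $\tilde E$ be the new error probability. Then*

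$$\tilde E(1-\tilde E)\le4\epsilon(1-\epsilon)\,E(1-E).$$

*Proof.* Let $\pi_i$ be the probability that exactly $i$ of the original voters are correct. As in the generating-function formula used in [6], $\pi_i$ is proportional to $C_i(\rho)$, where $\rho_v=\epsilon_v/(1-\epsilon_v)$. In the identity

$$iC_i(\rho)=\sum_{|I|=i-1}\Big(\prod_{v\in I}\rho_v\Big)\sum_{v\notin I}\rho_v,$$

the inner sum has $2a-i$ terms. So, for $1\le i\le2a-1$,

$$\frac{2a-i}{i}\,\frac{\epsilon}{1-\epsilon}\le\frac{\pi_i}{\pi_{i-1}}\le\frac{2a-i}{i}\,\frac{\theta}{1-\theta}.\tag{C1}$$

Keep the notation $x=2\epsilon-1$ and $z=1-x^2$. The upper bound with $i=a$ gives

$$E-\tilde E=\epsilon\theta\,\pi_{a-1}-(1-\epsilon)(1-\theta)\,\pi_a\ \ge\ x\theta\,\pi_{a-1}\ \ge\ x\epsilon\,\pi_{a-1}.$$

Let $\pi_i^\circ$ and $E^\circ$ be the values of $\pi_i$ and $E$ when all original voters have competence $\epsilon$. For these voters, the lower bound in Eq. (C1) is an equality. It follows that $\pi_i/\pi_{a-1}\le\pi_i^\circ/\pi_{a-1}^\circ$ for $i\le a-1$. Summing over these $i$ gives $\pi_{a-1}/E\ge\pi_{a-1}^\circ/E^\circ$.

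Moreover, $\tilde E\le E\le E^\circ<1/2$, and $(1-2E)/(1-E)$ decreases with $E$. Therefore

$$
\begin{aligned}
1-\frac{\tilde E(1-\tilde E)}{E(1-E)}
&=\frac{(E-\tilde E)(1-E-\tilde E)}{E(1-E)}
\ \ge\ x\epsilon\,\frac{\pi_{a-1}}{E}\,\frac{1-2E}{1-E}\\
&\ge\ x\epsilon\,\frac{\pi^\circ_{a-1}}{E^\circ}\,\frac{1-2E^\circ}{1-E^\circ}
\ =\ \frac{2xc_az^ay_a}{1-y_a^2}.
\end{aligned}\tag{C2}
$$

The last step uses $\epsilon\pi_{a-1}^\circ=c_az^a/2$ and $1-2E^\circ=y_a$. Lemma 2 with $b=a$ gives

$$1-y_a^2=2c_az^a\sum_{j=0}^{a-1}\frac{a}{a+j}\,c_jz^j\le\frac{2c_az^ay_a}{x}.$$

So the last expression in Eq. (C2) is at least $x^2=1-4\epsilon(1-\epsilon)$. ∎

*Proof of Theorem 4.* Reliability increases in each competence and equals $1/2$ when all competences do. Hence every node has reliability at least $1/2$.

Consider a majority of $2b-1$ independent decisions with reliabilities $1/2\le p_1\le\dots\le p_{2b-1}\le1$. Start with decision $b$ and add the pairs $(b-1,b+1),\dots,(1,2b-1)$ in turn. By Lemma 3, extended to the endpoints by continuity, the reliability $p$ of the majority satisfies

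$$4p(1-p)\le Z:=\prod_{i=1}^b4p_i(1-p_i).$$

Here $Z$ is the product of the $b$ largest variances. Since $p\ge1/2$, the inequality is equivalent to $p\ge(1+\sqrt{1-Z})/2$.

For a group with $2b$ children, again let $Z$ be the product of the $b$ largest variances. The last inequality holds after the deletion of any one child. It therefore holds for the average over deletions, which is the reliability of the group.

Thus the variance of any group with $k$ children is at most the product of the variances of some $\lceil k/2\rceil$ of them. By the definition of winning coalitions, $Z_T$ is the largest product of $\lceil k/2\rceil$ of the numbers $Z_{T_i}$, where the $T_i$ are the $k$ subtrees at the root. Induction gives Eq. (3). Finally, $1-p_T\le2p_T(1-p_T)\le Z_T/2$. ∎

In the abstention model, $Z_T=e^{-H}$, which gives the first inequality in Eq. (4). For the second, the outcome is incorrect whenever the $(l+1)/2$ groups that define $H$ all err. By Eq. (B1), which extends to competence $1/2$ by continuity, this has probability at least $e^{-H}(8k+8)^{-(l+1)/4}$.

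## Appendix D: Constructions

*Proof of Theorem 5(i).* A group of two averages the reliabilities of its children. Take a complete binary tree of depth $d$ and replace its $2^d$ leaves by direct votes of any odd sizes. This realizes every mixture whose weights are multiples of $2^{-d}$. Such mixtures are uniformly dense among all mixtures. Theorem 1 gives the reverse inclusion. ∎

*Proof of Theorem 5(ii).* The function $p_{\rm d}(\cdot\,;2a-1)$ is the distribution function of the median $U_a$ of $2a-1$ independent uniform variables on $[0,1]$. The variable $G_a=\sqrt{8a}\,(U_a-1/2)$ converges in law to a standard normal as $a\to\infty$.

Let $J_i$ be the variable that Theorem 1 assigns to $T_i$, taken independent of the $G_a$. Then $t\mapsto p_{T_i}(1/2+\delta_it)$ is the distribution function of

$$W_i=R_iG_{J_i},\qquad R_i=\frac1{\delta_i\sqrt{8J_i}}.$$

Suppose that $W_i$ converges in law. The number $\kappa=\inf_a\Pr(|G_a|\ge1)$ is positive, since each term is positive and the terms have a positive limit. We have $\Pr(|W_i|\ge s)\ge\kappa\Pr(R_i\ge s)$ for every $s>0$. So the $R_i$ are tight, and a subsequence converges in law to some $R\ge0$.

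Tightness and $\delta_i\to0$ force $J_i\to\infty$ in probability. Conditioning on $J_i$ now shows that, along the subsequence, $(R_i,G_{J_i})$ converges in law to an independent pair $(R,G)$. The limit of $W_i$ is therefore $RG$.

For the converse, first let $R$ be uniform on a list of positive numbers $r_1,\dots,r_{2^d}$. Use the binary tree from (i), with direct votes of sizes $2a_j-1$, where $a_j=\lceil1/(8\delta^2r_j^2)\rceil$. Add one individual voter to each group of two, so that the hierarchy becomes tie-free.

A group whose children have biases $u,v,x$ has bias

$$\frac{u+v}2+\frac{x(1-uv)}2,$$

which is within $|x|$ of $(u+v)/2$. At $\epsilon=1/2+\delta t$, the bias of the root is therefore within $2d\delta|t|$ of $2^{-d}\sum_jy_{a_j}$. As $\delta\to0$, the reliability tends to

$$2^{-d}\sum_j\Pr(G\le t/r_j)=\Pr(RG\le t).$$

These laws of $R$ are weakly dense among the laws on $[0,\infty)$. A diagonal argument completes the proof. ∎

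*Proof of Theorem 5(iii).* Put $b=r+3$ and let $L$ be a large odd integer. Each of the two hierarchies has the following $2b-1$ bottom groups:

- There are $b$ groups of three voters.
- There are middle groups $i=1,\dots,r+1$. In the first hierarchy, group $i$ has size $L^{3i+2}$ for odd $i$ and $L^{3i}$ for even $i$. In the second hierarchy, these two choices are exchanged.
- There is one last group, whose size brings the total to $N=L^{3r+6}$. This size is odd and is asymptotic to $L^{3r+6}$.

Both hierarchies have $m=2b$.

Fix $i$, set $x=L^{-(3i+1)/2}$, and let $L\to\infty$. By Eq. (A1), $y_a(x)\le2ac_ax=O(\sqrt a\,x)$. So the bias of every group of size at most $L^{3i}$ tends to 0. By Eq. (B1), the bias of every group of size at least $L^{3i+2}$ tends to 1. Every bottom group is of one of these two kinds.

In the limit, each hierarchy is thus a majority of $t$ infallible members and $2b-1-t$ fair coins, for some $t\le b-1$. Its reliability is strictly increasing in $t$ over this range. The hierarchy with the larger $i$th middle group has exactly one more infallible member, so it is the more reliable one for large $L$.

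The better hierarchy alternates with $i$. For large $L$, the difference of the two reliability functions therefore changes sign at least $r$ times in $(1/2,1)$. ∎
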